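\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tabularx,booktabs}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\rp}[1]{\textnormal{\textsc{RP(#1)}}}
\newcommand{\problembox}[3]{%
  \par\medskip\noindent
  \begin{tabularx}{\linewidth}{|@{\hspace{5pt}}l@{\hspace{5pt}}X}
    \multicolumn{2}{@{}l}{\textsc{#1}}\\[1ex]
    \textbf{Given:} & #2\\[1ex]
    \textbf{Goal:} & #3
  \end{tabularx}\par\medskip}

\title{A simple hardness proof for response problems:\\ matchings and perfect matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
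\maketitle

\begin{abstract}
We consider a bilevel problem in which a leader picks a matching among her edges and a follower extends it optimally with his edges. The leader wants the extension to use all mandatory edges and no forbidden ones. Buchheim, Duer, Ley, Merkert, and Muluk proved that deciding whether she can succeed is \np-hard on bipartite graphs, already if just one edge is mandatory or forbidden. We give a simpler proof, by a direct reduction from \textsc{Independent Set}. In our instances, the follower's optimal value has a closed form for every action of the leader, so that correctness amounts to comparing two numbers. The same comparison handles a mandatory edge and a forbidden edge, in the optimistic as well as the pessimistic setting. The construction also yields the known hardness results for perfect matchings and for complete responses.
\end{abstract}

\section{Introduction}
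\label{sec:intro}

A bilevel problem describes two decisions made in turn. The leader commits to an action, and the follower then optimizes his own objective subject to that action; see~\cite{DZ20} for background. To prove such a problem hard, one has to control the follower's reaction to every action of the leader, including the actions that the reduction was not designed for.

In partitioned-items problems, each player owns a part of the ground set of a combinatorial problem, and the items chosen by the two players have to add up to a feasible solution. Hardness results in this model are known for assignments~\cite{GK09,FMW22}, spanning trees~\cite{BHH22}, shortest paths~\cite{HW25}, and independent sets~\cite{Mul26}.

In a \emph{response problem}, the leader only cares that the follower takes certain \emph{mandatory} items and avoids certain \emph{forbidden} ones. Buchheim, Duer, Ley, Merkert, and Muluk~\cite{BDLMM26} classified the complexity of this problem for matchings. Their main hardness theorem states that, for maximum-weight bipartite matching, one mandatory edge suffices for \np-hardness~\cite[Theorem~3.4]{BDLMM26}. They extend it to one forbidden edge and to perfect matchings~\cite[Corollaries~3.5 and~3.6]{BDLMM26}. Their proof, the only one we know of, starts from \textsc{Balanced Complete Bipartite Subgraph}, whose hardness needs a reduction of its own~\cite{Joh87}. Two sets of auxiliary vertices limit how many vertices the leader can cover on each side, and further edges force her to exhaust one of these limits. Exchange arguments with three different weights then recover the complete bipartite subgraph. The forbidden edge is handled by a modified graph, and the pessimistic setting by perturbing the weights.

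In this paper, we reduce from \textsc{Independent Set} by subdividing the edges of the given graph. The leader needs no limits and no forcing, because each of her actions defines an independent set. The follower's optimal value is an explicit function of the size of that set. One computation therefore proves both directions of the reduction, for both types of edges and both ways of breaking ties. We recover all hardness results on matchings in~\cite{BDLMM26}, assuming only the hardness of \textsc{Independent Set}. The tractability results of that paper are not revisited.

Several ingredients have been used before. Representing each edge of a graph by two adjacent edges, so that matchings encode independent sets, is a device that appears in work of Boehmer and Dierking on voting~\cite[Theorem~3.5]{BD26}. Counting by means of completely joined auxiliary vertices, and using a light pendant edge as the mandatory edge, are both taken from~\cite{BDLMM26}. Our contribution is a combination of these in which the follower's problem can be solved by inspection, and in which enforcing one edge is the same as forbidding another.

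Section~\ref{sec:response} fixes the definitions, Section~\ref{sec:matching} contains the construction and the proofs, and Section~\ref{sec:conclusion} gives a summary.

\section{Response Problems}
\label{sec:response}

We use the notation of~\cite{BDLMM26}, specialized to matchings. The edges of a graph~$G$ are split into the leader's edges~$I_\ell$ and the follower's edges~$I_f$, and the latter carry weights $d\colon I_f\to\mathbb Q$. An \emph{action} of the leader is a matching $X\subseteq I_\ell$.

For maximum-weight bipartite matching (\textsc{Max-BM}), a \emph{response} to~$X$ is a set $Y\subseteq I_f$ such that $X\cup Y$ is a matching. It is \emph{optimal} if it maximizes $d(Y)\coloneqq\sum_{e\in Y}d(e)$ among the responses to~$X$. For minimum-weight perfect bipartite matching (\textsc{Perfect-BM}), the matching $X\cup Y$ has to be perfect, and optimal responses minimize~$d(Y)$. With $\mathcal P$ denoting either problem, we study the following question.

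\problembox{Response Problem: RP($\mathcal P$)}
{A bipartite graph $G$ with edge set $I_\ell\mathbin{\dot\cup}I_f$, weights $d\colon I_f\to\mathbb Q$, and a partition of~$I_f$ into forbidden edges~$I_0$, mandatory edges~$I_1$, and neutral edges~$I_*$.}
{Decide whether some action has an optimal response in the \emph{target set} $\mathcal Y\coloneqq\{Y\mid I_1\subseteq Y\subseteq I_f\setminus I_0\}$.}

\noindent
This is the \emph{optimistic} setting. It lies in~\np, since a pair $(X,Y)$ can be verified by computing one optimal matching, which takes polynomial time~\cite{Edm65}. The \emph{pessimistic} setting asks for an action that has a response and whose optimal responses all lie in~$\mathcal Y$. The problem is called \emph{complete} if $I_*=\emptyset$ and \emph{partial} otherwise. Hardness on bipartite graphs of course implies hardness on general graphs.

\section{Matching Response Problems}
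\label{sec:matching}

All our reductions start from the following problem. It is \textsc{Clique} in the complement graph and hence \np-hard~\cite{Kar72}.

\problembox{Independent Set}
{A graph $H=(V,E)$ with $n$ vertices and an integer $k$ with $1\le k\le n$.}
{Decide whether $H$ has $k$ pairwise non-adjacent vertices.}

\noindent
Let $H'$ arise from $H$ by replacing each edge $e=uv$ with a path
\[
u,\ e_u,\ m_e,\ e_v,\ v
\]
through three new vertices. The two edges at the \emph{midpoint}~$m_e$ belong to the leader, and the two outer edges belong to the follower. The graph~$H'$ is bipartite, with $V$ and the midpoints forming one side. For an action~$X$ in~$H'$, let
\[
S(X)\coloneqq\{v\in V\mid X\text{ covers $e_v$ for every edge $e\in E$ incident to $v$}\}.
\]
These are the vertices of~$V$ at which no edge of~$H'$ is left for the follower.

\begin{lemma}\label{lem:independent}
For every action~$X$ in~$H'$, the set $S(X)$ is independent in~$H$. Every independent set of~$H$ is contained in $S(X)$ for some action~$X$ that covers all midpoints.
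\end{lemma}

\begin{proof}
For an edge $e=uv$, the leader cannot cover both $e_u$ and $e_v$, as each would have to be matched to~$m_e$. Given an independent set, match each $m_e$ to $e_v$, where $v$ is the endpoint of~$e$ in that set if there is one, and either endpoint otherwise.
\end{proof}

Thus $(H,k)$ is a yes-instance if and only if $|S(X)|\ge k$ for some action~$X$. It remains to express this inequality through the target set.

\subsection{Complete Response Setting}

We begin with the case in which the follower must not take any edge~\cite[Theorem~3.2]{BDLMM26}. It is not needed for the main theorem in Section~\ref{sec:partial}.

\begin{theorem}\label{thm:complete}
In both settings, \rp{Max-BM} restricted to instances with $I_f=I_0$ is \np-hard.
\end{theorem}

\begin{proof}
Add to $H'$ a set $Q$ of $n-k$ vertices, each joined to all of~$V$ by leader's edges. Forbid all follower's edges and give them weight~$1$. The empty response is then optimal exactly if it is the only response. For an action whose part in~$H'$ is~$X$, this means that every vertex of $V\setminus S(X)$ is matched to~$Q$. The leader can extend~$X$ in this way if and only if $|S(X)|\ge k$, so Lemma~\ref{lem:independent} gives the result.
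\end{proof}

\subsection{Partial Response Setting}
\label{sec:partial}

For the main theorem, we let the follower do the counting.

\begin{theorem}\label{thm:main}
In both settings, \rp{Max-BM} is \np-hard on instances with $|I_1|=1$ and $|I_0|=0$, and also on instances with $|I_0|=1$ and $|I_1|=0$.
\end{theorem}

\begin{proof}
Add to $H'$ a set $P$ of $k$ vertices, each joined to all of~$V$, and attach a path $p,z,z'$ to one vertex $p\in P$; see Figure~\ref{fig:reduction}. The resulting graph~$G$ is bipartite. All added edges belong to the follower. The edge $zz'$ has weight~$1$, and all his other edges have weight~$2$. We either make $zz'$ mandatory or make $pz$ forbidden, and leave his remaining edges neutral.

An optimal response covers~$z$, since otherwise $zz'$ could be added. Hence it contains exactly one of $zz'$ and~$pz$. For either choice of the target set, it thus lies in~$\mathcal Y$ if and only if it contains~$zz'$.

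Fix any action~$X$ and let $s\coloneqq|S(X)|$. Apart from the two edges at~$z$, each follower's edge has exactly one endpoint in~$V$. Every vertex $v\in V\setminus S(X)$ can be matched to an uncovered neighbor~$e_v$ of its own, whereas the vertices of~$S(X)$ can only be matched to~$P$. So if $j$ vertices of~$P$ are available, the largest number of edges that the follower can place at~$V$ is
\[
\nu_j\coloneqq n-s+\min\{s,j\}.
\]
Taking $zz'$ leaves $k$ vertices of~$P$ available, and taking $pz$ leaves $k-1$. The best responses of these two kinds therefore have the weights
\[
2\nu_k+1\qquad\text{and}\qquad 2\nu_{k-1}+2,
\]
respectively. If $s\ge k$, then $\nu_k=\nu_{k-1}+1$ and the first weight is strictly larger. If $s<k$, then $\nu_k=\nu_{k-1}$ and the second is strictly larger. Consequently, every optimal response~$Y$ to~$X$ satisfies
\begin{equation}\label{eq:key}
Y\in\mathcal Y\quad\Longleftrightarrow\quad|S(X)|\ge k.
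\end{equation}
By Lemma~\ref{lem:independent}, the leader can succeed, in either setting, if and only if $H$ has an independent set of size~$k$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[vertex/.style={circle,fill=black,inner sep=0pt,minimum size=4pt}]
  \node[vertex,label=below:{$u$}] (hu) at (-4.4,0.8) {};
  \node[vertex,label=below:{$v$}] (hv) at (-3.2,0.8) {};
  \node[vertex,label=below:{$w$}] (hw) at (-2.0,0.8) {};
  \draw (hu) -- node[above] {$e$} (hv);
  \draw (hv) -- node[above] {$f$} (hw);
  \node at (-0.9,0.8) {$\longrightarrow$};

  \node[vertex,label=below:{$u$}]   (u)  at (0,0) {};
  \node[vertex,label=below:{$e_u$}] (eu) at (1,0) {};
  \node[vertex,label=below:{$m_e$}] (me) at (2,0) {};
  \node[vertex,label=below:{$e_v$}] (ev) at (3,0) {};
  \node[vertex,label=below:{$v$}]   (v)  at (4,0) {};
  \node[vertex,label=below:{$f_v$}] (fv) at (5,0) {};
  \node[vertex,label=below:{$m_f$}] (mf) at (6,0) {};
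  \node[vertex,label=below:{$f_w$}] (fw) at (7,0) {};
  \node[vertex,label=below:{$w$}]   (w)  at (8,0) {};
  \node[vertex]                     (q)  at (3,1.8) {};
  \node[vertex,label=above:{$p$}]   (p)  at (5,1.8) {};
  \node[vertex,label=above:{$z$}]   (z)  at (6.7,1.8) {};
  \node[vertex,label=above:{$z'$}]  (zz) at (8,1.8) {};
  \draw[gray,rounded corners] (2.6,1.5) rectangle (5.4,2.45);
  \node at (2.25,2.05) {$P$};

  \draw[blue,thick,dashed] (eu)--(me) (me)--(ev) (fv)--(mf) (mf)--(fw);
  \draw[red] (u)--(eu) (ev)--(v) (v)--(fv) (fw)--(w) (p)--(z);
  \draw[red] (q)--(u) (q)--(v) (q)--(w) (p)--(u) (p)--(v) (p)--(w);
  \draw[red,line width=2.2pt] (z)--(zz);
\end{tikzpicture}
\caption{The graph $G$ of Theorem~\ref{thm:main} for a path~$H$ and $k=2$. The leader owns the dashed blue edges and the follower owns the solid red ones. The bold edge has weight~$1$, and the other red edges have weight~$2$.}
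\label{fig:reduction}
\end{figure}

To pass to perfect matchings, we pad the graph with edges of weight zero. This is a standard step~\cite[Proposition~11.1]{KV}, and a version of it is also used in~\cite{BDLMM26}.

\begin{corollary}\label{cor:perfect}
Theorem~\ref{thm:main} also holds for \rp{Perfect-BM}.
\end{corollary}

\begin{proof}
Add isolated vertices to the smaller side of~$G$ until both sides have the same size. Then insert every missing edge between the two sides that is not incident to a midpoint, as a neutral follower's edge of weight~$0$. Let the follower minimize $2-d$. All responses to a given action now have the same cardinality, so he still maximizes~$d$.

An action that misses a midpoint has no response. After an action~$X$ that covers all midpoints, the uncovered vertices induce a balanced complete bipartite graph of follower's edges. Hence each response to~$X$ in~$G$ extends to a response in the padded graph without decreasing~$d$. Conversely, deleting the new edges from a response in the padded graph leaves a response in~$G$ with the same value of~$d$. Optimal responses in the padded graph thus restrict to optimal responses in~$G$, and so they satisfy~\eqref{eq:key}. As the action provided by Lemma~\ref{lem:independent} covers all midpoints, the claim follows.
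\end{proof}

\begin{remark}\label{rem:unit}
In the optimistic setting, Theorem~\ref{thm:main} even holds with $d\equiv1$. Attach a further neutral follower's edge $z'z''$ to~$G$, where $z''$ is a new vertex. The largest response containing~$pz$ then has $\nu_{k-1}+2$ edges. The largest response avoiding~$pz$ has $\nu_k+1$ edges and can be chosen to contain~$zz'$. For either target set, some optimal response thus lies in~$\mathcal Y$ if and only if $\nu_k>\nu_{k-1}$, that is, if and only if $|S(X)|\ge k$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the hardness results for matching response problems from a single subdivided graph~$H'$, in which the leader's actions encode the independent sets of~$H$. Table~\ref{tab:overview} lists what is added to~$H'$ in each case.

\begin{table}[htb]
\centering
\small
\begin{tabular}{lllll}
\toprule
Problem & Restriction & Added to $H'$ & Proof & Result in~\cite{BDLMM26}\\
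\midrule
\rp{Max-BM} & $I_f=I_0$ & $Q$ & Thm.~\ref{thm:complete} & Thm.~3.2\\
\rp{Max-BM} & $|I_1|=1$, $|I_0|=0$ & $P,z,z'$ & Thm.~\ref{thm:main} & Thm.~3.4\\
\rp{Max-BM} & $|I_0|=1$, $|I_1|=0$ & $P,z,z'$ & Thm.~\ref{thm:main} & Cor.~3.5\\
\rp{Perfect-BM} & either of the last two & $P,z,z'$, padding & Cor.~\ref{cor:perfect} & Cor.~3.6\\
\bottomrule
\end{tabular}
\caption{The \np-hard cases. Each reduction works unchanged in the optimistic and the pessimistic setting.}
\label{tab:overview}
\end{table}

By Remark~\ref{rem:unit}, the hardness does not depend on the weights: optimistically, it is already present when the follower just maximizes the number of his edges. It would be interesting to see whether the same encoding gives short proofs for response problems over other structures, such as $b$-matchings with prescribed degrees or branchings.

\end{document}
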